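# Answering Universal Queries under the GCWA\*-Semantics beyond Packed st-tgds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GCWA\*-semantics is a closed world semantics for answering queries in relational data exchange. Hernich proved that, for schema mappings defined by *packed* source-to-target tgds (st-tgds), universal queries can be answered under this semantics in polynomial time (data complexity) on the core solution. He conjectured that packedness can be dropped.

This article associates a *split graph* with each target relation of a mapping defined by st-tgds. If these graphs are acyclic for the relations that occur negatively in a universal query, then its GCWA\*-answers are first-order definable on the core solution with its nulls marked. The condition properly generalizes packedness, and the bound improves from polynomial time to AC⁰. Among conditions that only restrict which sets of positions of a relation may hold existential variables, acyclicity is best possible: every cyclic family of such sets admits two LAV tgds for which a single negated atom is co-NP-complete to answer. This already happens for a binary relation, so the conjecture is false unless P = NP.

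## 1. Introduction

In relational data exchange [2], a schema mapping $M$ describes how data over a source schema is to be represented over a target schema. A source instance $S$ usually has many solutions, so one has to say what it means to answer a query over the target. One also wants to compute the answers from a single materialized solution, preferably the core solution $\mathrm{Core}(M,S)$ of [3].

For non-monotonic queries, Hernich [6] proposed the GCWA\*-semantics. If $M$ is defined by st-tgds, it returns the tuples that satisfy the query in every finite union of ground minimal solutions. Existential queries can be co-NP-hard under this semantics. The main result of [6] is that universal queries behave better: their answers can be computed from the core solution in polynomial time if all st-tgds are *packed*, meaning that any two distinct atoms of a head share an existential variable [6, Theorem 6.6]. This restriction excludes very simple mappings.

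**Example 1.1.** The following st-tgd replaces each source edge by a path of length three:
$$\forall x,y\,\bigl(L(x,y)\to\exists z_1,z_2\,(E(x,z_1)\wedge E(z_1,z_2)\wedge E(z_2,y))\bigr).$$
It is not packed, because its first and last head atoms have no common variable.

For arbitrary st-tgds, [6] gives a co-NP upper bound and conjectures, in its conclusion, that the polynomial bound still holds. To our knowledge, the packed case has remained the best tractability result for universal queries. Onet [10] obtains polynomial time for unrestricted st-tgds, but under a different semantics. Gheerbrant, Libkin and Sirangelo [4] study semantics based on minimal valuations, and show that naive evaluation on cores is correct for certain positive queries with guarded universal quantifiers.

We strengthen Hernich's theorem and show that it cannot be extended to all st-tgds unless P = NP. The *pattern* of a head atom is the set of its positions that hold existential variables. From the patterns of the $R$-atoms of $M$ we build a directed graph, the split graph of $R$. All results concern data complexity and mappings defined by st-tgds.

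- If the split graph is acyclic for each relation occurring negatively in a universal query, then the GCWA\*-answers are defined by a first-order query on the core solution, with a predicate for the nulls (Theorem 3.2). This covers packed heads, heads that use each relation symbol at most twice, and paths as in Example 1.1.
- For every family of patterns whose split graph has a cycle, some mapping whose $R$-atoms have no other nonempty patterns makes the query $\neg R(\bar x)$ co-NP-complete. Together with the first result, this classifies all families of patterns (Theorem 3.4).

As in [6], we start by asking whether a given atom belongs to some minimal solution. For packed mappings, Hernich answers this by modifying one block of the core at a time. That is not sufficient in our setting (Example 4.4). We instead look for a small connected subinstance $P$ of the core, and discard simultaneously all connected subinstances into which $P$ maps.

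If the core is read as a Boolean conjunctive query, the atoms of its minimal solutions are its *critical tuples* in the sense of Miklau and Suciu [9]. Kostylev and Suciu [8] prove lower bounds for this notion and a variant of it, using queries with unboundedly large connected components. Our reduction shares with theirs the idea of adding spare atoms through which a homomorphism can be diverted, but it has to work with components of fixed size. The related problem in which the database is given is studied in [1].

Section 2 fixes notation, and Section 3 states the results. The upper bound is proved in Section 4 and the lower bound in Section 5.

## 2. Preliminaries

### 2.1. Databases

An *instance* is a finite set of atoms over two disjoint infinite sets of values, the constants and the nulls. It is *ground* if it has no nulls. We write $I+A$ for $I\cup\{A\}$ and $I-A$ for $I\setminus\{A\}$. By $I\oplus J$ we denote the union of $I$ with a copy of $J$ whose nulls do not occur in $I$.

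Homomorphisms fix all constants, and $I\to J$ says that there is a homomorphism from $I$ to $J$. A *valuation* maps nulls to constants. An instance is a *core* if all its endomorphisms are automorphisms. In particular, no endomorphism of a core sends a null to a constant.

Call two atoms adjacent if they share a null. A *piece* of $I$ is a nonempty connected set of non-ground atoms of $I$, and a *block* is a maximal piece (cf. [3, 5]). The *pattern* of an atom is the set of positions at which it has a null.

### 2.2. Queries

As in [6], a first-order (FO) query $q$ may contain constants. Its variables range over the values that occur in the instance or in $q$. A *universal query* has the form $q(\bar x)=\forall\bar y\,\varphi(\bar x,\bar y)$, where $\varphi$ is built from atomic formulas with $\wedge,\vee,\neg$. A relation symbol *occurs negatively* in $q$ if it has an occurrence under an odd number of negations.

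### 2.3. Data Exchange

An *st-tgd* is a sentence $\forall\bar x,\bar y\,(\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$, where $\varphi$ is a conjunction of source atoms and the *head* $\psi$ is a conjunction of target atoms. It is a *LAV tgd* if $\varphi$ is a single atom. We speak of pieces, blocks and patterns in a head by treating its existential variables as nulls.

Throughout, $M=(\sigma,\tau,\Sigma)$ is a schema mapping in which $\Sigma$ is a finite set of st-tgds. A *solution* for a ground source instance $S$ is a target instance $J$ with $S\cup J\models\Sigma$. We use two standard facts about $T=\mathrm{Core}(M,S)$ from [2, 3].

- **(F1)** $T$ is a core, and $J$ is a solution if and only if $T\to J$. For fixed $M$, one can compute $T$ from $S$ in polynomial time.
- **(F2)** $T$ is isomorphic to a subinstance of the canonical universal solution. Thus each block of $T$ is contained in a copy of a head block, obtained by replacing universal variables with constants and existential variables with distinct nulls.

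By (F2), the size of the pieces of $T$ is bounded by a constant that depends only on $M$.

### 2.4. The GCWA\*-Answers

For mappings defined by st-tgds, the *GCWA\*-solutions* are the unions of nonempty finite sets of ground, inclusion-minimal solutions [6, Section 5]. Let $\mathrm{cert}(q,M,S)$ be the intersection of the sets $q(J)$ over all GCWA\*-solutions $J$.

For fixed $M$ and $q$, the problem $\mathrm{Eval}(M,q)$ asks, given $S$ and $\bar t$, whether $\bar t\in\mathrm{cert}(q,M,S)$. It is in co-NP whenever $q$ is universal [6, Proposition 6.4].

## 3. Split Graphs and the Data Complexity of Universal Queries

Let $X,X',Y$ be nonempty sets of positions. We say that $Y$ *leads from $X$ to $X'$* if
$$X\subsetneq Y\qquad\text{and}\qquad Y\setminus X\subseteq X'.$$
To see the point of this, take an atom with pattern $Y$ and put constants into the positions $X$. The result has pattern $Y\setminus X$, so it may be the image of an atom with pattern $X'$.

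A piece $H_0$ of a head block $H$ is *narrow* if some atom of $H$ has no existential variable in common with $H_0$.

**Definition 3.1 (split graph).** Let $R$ be a target relation symbol of arity $r$.

1. The vertices of $G_R(M)$ are the nonempty subsets of $\{1,\dots,r\}$. There is an edge from $X$ to $X'$ if some head block of $M$ has both
   - a narrow piece containing $R$-atoms with patterns $X$ and $X'$, and
   - an $R$-atom whose pattern leads from $X$ to $X'$.
2. Let $\Pi$ be a family of nonempty subsets of $\{1,\dots,r\}$. The graph $G(\Pi)$ has vertex set $\Pi$. It has an edge from $X$ to $X'$ if some $Y\in\Pi$ leads from $X$ to $X'$.

Our main result is the following.

**Theorem 3.2.** *Let $M$ be defined by st-tgds, and let $q$ be a universal query. Suppose that $G_R(M)$ is acyclic for every $R$ that occurs negatively in $q$. Then there is an FO query $q^*$ over $\tau\cup\{\mathit{Null}\}$ such that, for all source instances $S$,*
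$$\mathrm{cert}(q,M,S)=q^*(\mathrm{Core}(M,S)),$$
*where the unary symbol $\mathit{Null}$ is interpreted by the set of nulls of $\mathrm{Core}(M,S)$.*

Under this hypothesis, membership in $\mathrm{cert}(q,M,S)$ is therefore in AC⁰ given the core. By (F1), $\mathrm{Eval}(M,q)$ is in PTIME.

**Corollary 3.3.** *The conclusion of Theorem 3.2 holds for all universal queries if each head block $H$ of $M$ has one of the following properties.*

1. *Any two atoms of $H$ share an existential variable.*
2. *For each $R$, the patterns of the $R$-atoms of $H$ form a chain or an antichain under inclusion. This holds, for instance, if no relation symbol occurs more than twice in $H$.*
3. *$H$ is a path $E_1(x,z_1),E_2(z_1,z_2),\dots,E_n(z_{n-1},y)$ with universal variables $x,y$ and distinct existential variables $z_i$.*

*Proof.* It suffices to show that $X\subsetneq X'$ for every edge from $X$ to $X'$. We always have $X'\not\subseteq X$.

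A block of the first kind has no narrow piece, so it contributes no edge. For the second kind, an antichain contributes no edge, and in a chain $X'\not\subseteq X$ implies $X\subsetneq X'$.

For the third kind, $X$ is a singleton. If $X'$ were also a singleton, the narrow piece would contain the first and the last atom. It would then be all of $H$, which is not narrow. Hence $X'=\{1,2\}$. ∎

The first case contains Theorem 6.6 of [6].

For the classification, fix $R$ and $\Pi$ as in Definition 3.1. Call $(M,q)$ a *$\Pi$-pair* if $M$ is defined by st-tgds, every $R$-atom in a head of $M$ has its pattern in $\Pi\cup\{\emptyset\}$, and $q$ is a universal query in which no symbol other than $R$ occurs negatively. The other relations of $M$ are unrestricted.

**Theorem 3.4.**

1. *If $G(\Pi)$ is acyclic, the conclusion of Theorem 3.2 holds for every $\Pi$-pair.*
2. *If $G(\Pi)$ has a cycle, there is a $\Pi$-pair $(M,q)$ for which $\mathrm{Eval}(M,q)$ is co-NP-complete. Here $M$ consists of two LAV tgds, and $q(\bar x)=\neg R(\bar x)$.*

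Part 1 follows from Theorem 3.2, since every edge of $G_R(M)$ is an edge of $G(\Pi)$. Part 2 is proved in Section 5. The set $\{1,2\}$ leads from $\{1\}$ to $\{2\}$ and back, so we obtain:

**Corollary 3.5.** *There is a mapping $M$ defined by two LAV tgds, with a binary symbol $R$ in its target schema, such that $\mathrm{Eval}(M,\neg R(x_1,x_2))$ is co-NP-complete. Hence, unless P = NP, Theorem 6.6 of [6] does not extend to all st-tgds.*

## 4. Rewriting Universal Queries over the Core

This section proves Theorem 3.2. Let $T=\mathrm{Core}(M,S)$.

### 4.1. GCWA\*-Answers and Witnesses

By (F1), every ground minimal solution equals $v(T)$ for some valuation $v$. Call $v$ *fresh* if it maps the nulls of $T$ injectively to constants outside $T$. In this case $v(T)$ is a minimal solution. Indeed, a homomorphism from $T$ into a proper subset of $v(T)$, followed by $v^{-1}$, would map the core $T$ into a proper subset of itself.

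Let $q(\bar x)=\forall\bar y\,\varphi$, and write $\neg\varphi$ in disjunctive normal form. Let $\Delta$ be the set of constants of $T$ and $q$. These constants are available to the query in every solution. Any other constant is missing from $v(T)$ for a suitable fresh $v$, so all answers are tuples over $\Delta$. The next lemma is a variant of the reduction in [6, Section 6.3.3].

**Lemma 4.1.** *Let $\bar t$ be a tuple over $\Delta$. Then $\bar t\notin\mathrm{cert}(q,M,S)$ if and only if there are a disjunct $\delta$ of $\neg\varphi$ and a tuple $\bar d$ of constants with the following properties, where $F$ is the set of relational atoms negated in $\delta(\bar t,\bar d)$.*

1. *The equalities and inequalities of $\delta(\bar t,\bar d)$ are true, and $T\cap F=\emptyset$.*
2. *Every unnegated relational atom of $\delta(\bar t,\bar d)$ belongs to a ground minimal solution disjoint from $F$.*
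3. *For each entry $d\notin\Delta$ of $\bar d$, there is a null $\bot$ of $T$ such that replacing $\bot$ by $d$ in $T$ produces no atom of $F$.*

*Proof. "Only if" direction:* Some union $J$ of ground minimal solutions satisfies some $\delta(\bar t,\bar d)$, where the entries of $\bar d$ occur in $J$ or in $q$. All these minimal solutions avoid $F$ and contain the ground atoms of $T$. This gives 1 and 2.

An entry $d\notin\Delta$ occurs in one of these solutions, say $v(T)$, so $d=v(\bot)$ for some $\bot$. Each ground atom obtained by replacing $\bot$ with $d$ lies in $v(T)$. This gives 3.

*"If" direction:* Take the union of the following minimal solutions: one fresh image of $T$; the solutions provided by 2; and, for each $d$ and $\bot$ as in 3, a fresh image of $T$ with $\bot\mapsto d$. In the fresh images, send all unspecified nulls to constants that do not occur in $F$. The union avoids $F$, contains the unnegated atoms, and contains every entry of $\bar d$ that does not occur in $q$. Hence it falsifies $q(\bar t)$. ∎

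Only condition 2 is difficult to test. Let $A=R(\bar a)$ be a ground atom, and let $F$ be a finite set of ground atoms disjoint from $T$. We ask whether $A$ lies in a ground minimal solution that avoids $F$. The answer is no if $A\in F$, and yes if $A\in T$. So assume from now on that $A\notin F\cup T$.

**Definition 4.2 (witness).** A *witness* is an instance $W$, possibly with nulls, such that
$$W\cap(F+A)=\emptyset,\qquad T\to W+A,\qquad T\not\to W.$$

Every witness contains the ground atoms of $T$. To *freeze* $W$ is to replace its nulls by distinct constants that do not occur in $W$, $T$, $A$ or $F$. The result is again a witness, and the same pieces of $T$ map to it.

**Lemma 4.3.** *The atom $A$ lies in a ground minimal solution disjoint from $F$ if and only if a witness exists.*

*Proof.* If $J$ is such a solution, then $J-A$ is a witness. Conversely, let $W$ be a frozen witness. Any minimal solution contained in $W+A$ avoids $F$, and it contains $A$ because $T\not\to W$. ∎

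### 4.2. Finding Witnesses

For packed mappings, the atoms of minimal solutions can be found by changing the nulls of a single block [6, Section 6.3.2]. This is false in general, even if $R$ is unary and $G_R(M)$ therefore has no edges.

**Example 4.4.** Let $T$ consist of the following atoms for $i=1,2$, where $z_i,y_i,y_i'$ are nulls:
$$R(z_i),\ E(z_i,a),\ E(z_i,c),\ E(z_i,y_i),\ E(y_i,y_i'),\ C(b_i,y_i'),\ C(b_i,c).$$
No $E$-path of length two ends in $c$. An endomorphism must therefore fix $y_i'$, and then also $y_i$ and $z_i$. So $T$ is a core. The atom $R(a)$ belongs to the minimal solution
$$\{R(a),\,E(a,a),\,E(a,c),\,C(b_1,c),\,C(b_2,c)\}.$$

Now suppose that $f$ moves only nulls of the first block and that $R(a)\in f(T)$. Then $f(z_1)=a$, so $E(a,c)\in f(T)$. The substitution $z_1\mapsto z_2$, $y_1\mapsto a$, $y_1'\mapsto c$ maps $T$ into $f(T)-R(a)$. The second block is symmetric. Thus $R(a)$ is redundant unless both blocks are changed.

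Witnesses nevertheless have descriptions of bounded size. For a piece $P$ of $T$, let $N_P$ consist of the ground atoms of $T$ together with one copy of each piece $Q$ of $T$ such that $P\not\to Q$. The copies use new, pairwise disjoint sets of nulls.

**Lemma 4.5.** *Suppose that $G_R(M)$ is acyclic and that a witness exists. Then there are a piece $P$ of $T$ and a valuation $u$ of $P$ such that $N_P\cup(u(P)-A)$ is a witness.*

*Proof. Idea of the construction.* We choose a witness to which as many pieces as possible map, and let $P$ be a smallest piece that does not. Adding $P$ to the witness gives a solution, so $T$ can be mapped in such a way that it uses $A$ only through $P$. From such a map we extract a new witness; this is where acyclicity is needed. An extremal choice among the new witnesses shows that nothing beyond $N_P$ and $u(P)$ is required.

*Step 1: The piece $P$.*

For a witness $W$, let $\mathrm{sat}(W)$ be the set of pieces of $T$ that map to $W$. Let $\mathcal S$ be inclusion-maximal among these sets. Call a witness *saturated* if $\mathrm{sat}(W)=\mathcal S$.

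Some block of $T$ lies outside $\mathcal S$, since $T$ does not map to a witness. Choose a piece $P\notin\mathcal S$ with as few atoms as possible. For the rest of the proof we work with a copy of $P$ whose nulls are used nowhere else.

**Claim 1.** *Let $W$ be a saturated witness.*

- *(a) If $Q\notin\mathcal S$ is a piece of $T$, then $T\to W\oplus Q$.*
- *(b) Every homomorphism from $P$ to $W\oplus P$ is an automorphism of $P$.*
- *(c) A piece $Q$ of $T$ is outside $\mathcal S$ if and only if $P\to Q$. In that case, some homomorphism $\iota\colon P\to Q$ maps nulls injectively to nulls.*

*Proof.* (a) Since $Q$ has no ground atoms, $W\oplus Q$ avoids $F+A$. If $T$ did not map to it, it would be a witness that contradicts the maximality of $\mathcal S$.

(b) Let $f$ be such a homomorphism. Suppose that $f(P)\subseteq W\cup P'$ for some $P'\subsetneq P$. All blocks of $P'$ are smaller than $P$, so they map to $W$. Then $P\to W$, a contradiction. Hence $f(P)\supseteq P$. Counting atoms gives $f(P)=P$, so $f$ is an automorphism.

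(c) If $P\to Q$, then $Q\not\to W$. Conversely, let $Q\notin\mathcal S$. By (a), there are homomorphisms $\iota\colon P\to W\oplus Q$ and $h\colon Q\to W\oplus P$. Extend $h$ by the identity on $W$. By (b), $h\circ\iota$ permutes the nulls of $P$. Thus $\iota$ maps these nulls injectively to nulls of $Q$. Every atom of $P$ contains a null, so $\iota(P)\subseteq Q$. ⌟

*Step 2: The valuation $u$.*

Number the vertices of $G_R(M)$ so that the numbers increase along edges. The *rank* of a non-ground $R$-atom is the number of its pattern.

Consider all pairs consisting of a saturated witness $W$ and a homomorphism $u\colon P\to W+A$. Since $P\not\to W$, some atom of $P$ is sent to $A$. Let $\mu(u)$ be the least rank of such an atom. Choose $(W,u)$ with $\mu(u)$ maximal. After freezing, $W$ is ground and $u$ is a valuation. Put
$$N:=N_P\cup(u(P)-A).$$

By Claim 1(c), $N\to W$. Consequently $N$ avoids $F+A$, we have $T\not\to N$, and $W\cup N$ is a saturated witness. It remains to prove that $T\to N+A$.

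*Step 3: Constructing new witnesses.*

Let $\mathcal L$ be the set of saturated witnesses of the form $N\cup(\lambda(T)-A)$, where $\lambda$ replaces some nulls of $T$ by constants of $u(P)$ and fixes the other nulls. This set is finite.

**Claim 2.** *For every saturated witness $W'\supseteq N$, there are an instance $L\in\mathcal L$, a set $\partial$ of nulls of $L$, and a homomorphism $e\colon L+A\to W'+A$ such that*

- *(a) $e$ sends every null in $\partial$ to a constant, and*
- *(b) the set $L^-$ of atoms of $L$ that contain no null from $\partial$ satisfies $L^-\to N$.*

*Proof.* By Claim 1(a), there is a homomorphism $h\colon T\to W'\oplus P$. Distinct blocks have disjoint nulls, so we may assume that $h$ maps every block in $\mathcal S$ into $W'$.

Let $Z$ be the set of nulls that $h$ sends to nulls of $P$. An atom with a null in $Z$ is mapped into $P$. Let $\partial$ be the set of nulls outside $Z$ that occur in such an atom. Then $h$ sends the nulls in $\partial$ to constants.

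Let $\lambda$ agree with $u\circ h$ on $Z$ and fix all other nulls, and put
$$L:=N\cup(\lambda(T)-A).$$
Let $e$ agree with $h$ on the nulls of $T$ outside $Z$, and let it be the identity on $N$. For every $\gamma\in T$ we have
$$e(\lambda(\gamma))=\begin{cases}u(h(\gamma))&\text{if }h(\gamma)\in P,\\ h(\gamma)&\text{if }h(\gamma)\in W'.\end{cases}\tag{1}$$
Since $u(P)\subseteq N+A\subseteq W'+A$, the map $e$ is a homomorphism from $L+A$ to $W'+A$. It satisfies (a). Ground atoms are fixed by $e$, so $L$ avoids $F+A$. Moreover, $\lambda$ maps $T$ to $L+A$.

We next show that $P\not\to L$. Suppose that $g\colon P\to L$ is a homomorphism, and let $u':=e\circ g$, which maps $P$ to $W'+A$. Take any $\beta\in P$ with $u'(\beta)=A$.

Since $e$ fixes $N$ and $A\notin N$, we have $g(\beta)=\lambda(\gamma)$ for some $\gamma\in T$. This atom differs from $A$, but $e$ sends it to $A$, so it contains a null. By (1) and $A\notin W'$, the atom $\alpha:=h(\gamma)$ belongs to $P$ and satisfies $u(\alpha)=A$.

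Let $X,X',Y$ be the patterns of $\alpha,\beta,\gamma$, respectively. Then $X$ is the set of positions at which $\gamma$ has a null from $Z$. Hence $\lambda(\gamma)$ has the pattern $Y\setminus X$, which is nonempty. Because $g(\beta)=\lambda(\gamma)$, we get $Y\setminus X\subseteq X'$. So $Y$ leads from $X$ to $X'$.

Let $B$ be the block of $\gamma$. As $h(\gamma)\in P$, we have $B\notin\mathcal S$. Take $\iota\colon P\to B$ as in Claim 1(c). The piece $\iota(P)$ contains $R$-atoms with patterns $X$ and $X'$. By Claim 1(b), applied to $h\circ\iota$, all its nulls belong to $Z$.

Suppose that every atom of $B$ had a null in $Z$. Then $h(B)\subseteq P$, and $\iota\circ h$ would be an endomorphism of $B$ that sends a null of $\gamma$ to a constant. Extended by the identity, it would be such an endomorphism of the core $T$, which is impossible. So some atom of $B$ has no null in common with $\iota(P)$.

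By (F2), $\iota(P)$ therefore comes from a narrow piece of a head block, and this head block has an $R$-atom with pattern $Y$. Thus $G_R(M)$ has an edge from $X$ to $X'$. The rank of $\beta$ exceeds that of $\alpha$, which is at least $\mu(u)$. Since $\beta$ was arbitrary, $\mu(u')>\mu(u)$. This contradicts the choice of $(W,u)$.

Hence $P\not\to L$, and so $T\not\to L$. Thus $L$ is a witness. It contains $N_P$, so $\mathrm{sat}(L)\supseteq\mathcal S$, and equality holds by maximality. This shows that $L\in\mathcal L$.

To prove (b), consider an atom $\lambda(\gamma)$ of $L^-$, where $\gamma\in T$. If $\gamma$ has a null in $Z$, then all its nulls are in $Z$, and $\lambda(\gamma)\in u(P)-A\subseteq N$. Otherwise $\lambda(\gamma)=\gamma$. The ground atoms of this second kind lie in $N_P$. The non-ground ones fall into pieces of $T$ with disjoint nulls, all contained in $L$. These pieces belong to $\mathrm{sat}(L)=\mathcal S$, so they have copies in $N_P$. Mapping them to their copies and fixing $N$ gives $L^-\to N$. ⌟

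*Step 4: $T\to N+A$.*

Claim 2, applied to $W\cup N$, shows that $\mathcal L$ is nonempty. Since $\mathcal L$ is finite, there is an $L_0\in\mathcal L$ such that, for all $L\in\mathcal L$,
$$L+A\to L_0+A\quad\text{implies}\quad L_0+A\to L+A.$$
Apply Claim 2 to $W'=L_0$ to obtain $L$, $\partial$ and $e$. Composing $e$ with a homomorphism back to $L+A$ gives an endomorphism $f$ of $L+A$ that sends all nulls in $\partial$ to constants.

Some power $f^n$ with $n\ge1$ is idempotent. It fixes every value in its image, and it sends the nulls in $\partial$ to constants. Its image therefore contains none of these nulls. Consequently,
$$T\to L+A\to L^-+A\to N+A.\qquad∎$$

### 4.3. Proof of Theorem 3.2

We first let variables range over the infinite set consisting of all constants and the nulls of $T$. The predicate $\mathit{Null}$ tells the two kinds of values apart.

A set of boundedly many atoms can be represented by a tuple of variables, with a finite case distinction over the relation symbols. Using equality and $\mathit{Null}$, an FO formula can say that such a set is a piece of $T$, that it is a block of another such set, or that a substitution maps it into $T$ or into another such set. By (F2), FO formulas can therefore quantify over the pieces of $T$ and their valuations.

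Let $P,Q$ be pieces of $T$, and let $E$ be a set of boundedly many ground atoms. We claim that $Q\to N_P\cup E$ if and only if some nulls of $Q$ can be replaced by constants so that, in the resulting instance,

- every ground atom belongs to $T\cup E$, and
- every block $Q'$ has a homomorphism $f$ into $T$ that sends nulls to nulls and satisfies $P\not\to f(Q')$.

For necessity, take a homomorphism from $Q$ to $N_P\cup E$, and substitute exactly those nulls that it sends to constants. Each remaining block is connected, so it is mapped into a single copy of a piece to which $P$ does not map. For sufficiency, note that each $f(Q')$ is a piece of $T$ with a copy in $N_P$. Hence $Q\to N_P\cup E$ is expressible in FO.

Now let $E=u(P)-A$. The instance $N_P\cup E$ is a witness if and only if $E\cap F=\emptyset$, every piece of $T$ maps to $N_P\cup(E+A)$, and some piece of $T$ does not map to $N_P\cup E$. This is again an FO condition.

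The atoms in condition 2 of Lemma 4.1 use only relation symbols that occur negatively in $q$. By Lemmas 4.3 and 4.5, that condition is therefore expressible in FO. Conditions 1 and 3 are directly expressible, as is the requirement that $\bar t$ be a tuple over $\Delta$. We obtain a formula that defines $\mathrm{cert}(q,M,S)$.

It remains to restrict the quantifiers to the values of $T$ and $q$. This is the standard collapse of natural to active-domain quantification [7]. Working from the inside out, replace each unrestricted $\exists y\,\chi$ by the disjunction of

- its restricted version,
- the formulas obtained from $\chi$ by substituting another free variable of $\chi$ for $y$, and
- the formula obtained from $\chi$ by making $y=y$ true and all other atomic formulas containing $y$ false.

The last disjunct accounts for the case that $y$ is a new value. The resulting formula is $q^*$. ∎

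## 5. Hardness for Cyclic Families of Patterns

This section proves part 2 of Theorem 3.4 by a reduction from 3-SAT. Assume that $G(\Pi)$ has a cycle.

We construct a ground atom $A$ and a head $B$ with a distinguished subset $P$. Each propositional variable receives a copy of $B$. A homomorphism from such a copy into a solution either records a truth value or can be diverted so as to avoid $A$. A copy that has recorded a truth value can avoid $A$ as soon as $P$ can. Finally, $P$ can avoid $A$ if the recorded values falsify a clause.

### 5.1. Preparing the Cycle

Let $0$ and $1$ be two constants.

**Lemma 5.1.** *There are $m\ge2$, patterns $X_k,Y_k\in\Pi$, and tuples $\bar a,\bar o_k\in\{0,1\}^r$, for $k\in\mathbb Z_m$, such that the following holds with $U_k:=Y_k\setminus X_k$ and $V_k:=X_k\setminus U_{k-1}$.*

- **(C1)** *$Y_k$ leads from $X_k$ to $X_{k+1}$.*
- **(C2)** *$\bar o_k\ne\bar a$, and these two tuples agree outside $U_k$.*
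- **(C3)** *If $V_{k+1}\neq\emptyset$, then one of the following holds:*
  - *(i) $\bar a=(1,\dots,1)$, and $\bar o_{k+1}$ has exactly one $0$, at a position outside $Y_k$;*
  - *(ii) $V_k\ne\emptyset$, the tuple $\bar o_{k+1}$ is $0$ on $X_k$, and $\bar a$ is $0$ on $V_k$ but not on all of $X_k$.*

*Proof.* Take a shortest cycle $X_0,\dots,X_{m-1}$, and choose the $Y_k$ as in (C1). The graph has no loops, so $m\ge2$.

Suppose that $m\ge3$. Then $U_k\not\subseteq X_{k-1}$, as otherwise there would be a cycle of length two. Pick $p_k\in U_k\setminus X_{k-1}$. Since $U_{k-1}\subseteq X_k$, we have $p_k\notin Y_{k-1}$. Let $\bar a=(1,\dots,1)$, and let $\bar o_k$ have its only $0$ at $p_k$. Then (C2) and (i) hold.

Suppose that $m=2$. If one of the sets $V_k$ is empty, say $V_0$, then $Y_1$ is the disjoint union of $X_0$ and $X_1$. Replacing $Y_0$ by $Y_1$ preserves (C1) and makes both sets $V_k$ empty. So we may assume that both are empty or both are nonempty.

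Let $\bar a$ be $1$ on $U_0\cup U_1$ and $0$ elsewhere. Obtain $\bar o_k$ from $\bar a$ by writing $0$ on $U_k$. Then (C2) holds. If both sets $V_k$ are empty, (C3) is vacuous. Otherwise (ii) holds, because $X_k=U_{k+1}\cup V_k$ and $V_k$ is disjoint from $U_0\cup U_1$. ∎

Put $A:=R(\bar a)$. In the binary case of Corollary 3.5 we have $X_0=\{1\}$, $X_1=\{2\}$, $\bar a=(1,1)$, $\bar o_0=(1,0)$ and $\bar o_1=(0,1)$, and both sets $V_k$ are empty.

### 5.2. The Schema Mapping

For $r$-tuples $\bar u$ and $\bar v$, let $\bar u[X/\bar v]$ be the tuple that agrees with $\bar v$ on $X$ and with $\bar u$ elsewhere. If $V_k=\emptyset$, let $\bar u^{(k)}:=\bar u$. Otherwise let $\bar u^{(k)}:=(u_p,\dots,u_p)$, where $p=\min V_k$. Both operations commute with substitutions.

An *index* is a pair $i=(k,s)$ with *level* $k\in\mathbb Z_m$ and *sign* $s\in\{+,-\}$. For each index $i$ of level $k$, we form three $r$-tuples from $\bar a$:

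- $\bar z_i$ and $\bar t_i$ have new variables at the positions $X_k$;
- $\bar w_i$ has new variables at the positions $U_k$.

Let $\bar y$ be a tuple of $r$ further variables, and let $x_1,x_2,x_3$ be three more. All these variables are distinct, and we treat them as nulls. Besides $0$ and $1$, we use two constants $\ell_+$ and $\ell_-$.

We need three kinds of substitutions. Below, $j$ is an index of level $k$, and $i$ ranges over all indices, with its level denoted by $l$. Variables that are not mentioned stay fixed.

- $f_j$ sends $\bar z_j$ to $\bar a$.
- $g_j$ sends $\bar w_i$ to $\bar o_l$, sends $\bar y$ to $\bar o_0$, sends $x_1,x_2,x_3$ to $\ell_+$, and satisfies
$$g_j(\bar z_i)=g_j(\bar t_i)=\begin{cases}\bar t_j&\text{if }i=j,\\ \bar w_{(k,s)}&\text{if }i=(k+1,s)\text{ for a sign }s,\\ \bar o_{l-1}&\text{otherwise.}\end{cases}$$
- $h_s$, for a sign $s$, sends $\bar t_i$ to $\bar o_{l-1}$. It sends $\bar w_i$ to $\bar a$ if $i$ has sign $s$, and to $\bar o_l$ otherwise.

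These substitutions are well defined: by (C1) and (C2), each image agrees with $\bar a$ wherever the original tuple has a constant.

An $R$-atom is *inert* if no substitution turns it into $A$. We use auxiliary relation symbols $C$, $D$ and $K$. A $D$-atom has the form $D(\bar v;\bar u_0,\dots,\bar u_{2m})$, where all arguments are $r$-tuples. It is *trivial* if some $\bar u_n$ equals $\bar v$ or $\bar a$. One may read it as saying "if $\bar v=\bar a$, then some $\bar u_n$ equals $\bar a$". Inertness and triviality are preserved by substitutions.

The set $B$ consists of the following atoms. Here $i,i'$ range over indices of the same level $k$, the index $i''$ has level $k-1$, and $\bar e$ ranges over $\{0,1\}^r$.

- **(B1)** $R(\bar z_i)$, $R(\bar t_i)$ and $R(\bar z_i[U_k/\bar w_{i'}])$.
- **(B2)** Those of the following atoms that are inert:
  - (a) $R(\bar e)$;
  - (b) $R(\bar z_i[U_k/\bar o_k])$ and $R(\bar t_i[U_k/\bar o_k])$, which are always inert by (C2);
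  - (c) $R(\bar e[X_k/\bar z_i^{(k)}])$, $R(\bar e[X_k/\bar t_i^{(k)}])$ and $R(\bar e[X_k/\bar z_i^{(k)}][U_k/\bar w_{i'}])$;
  - (d) $R(\bar e[X_k/\bar w_{i''}])$, provided that $V_k=\emptyset$.
- **(B3)** The atom $D_*:=D(\bar a;\bar y,(\bar z_i)_i)$, and the atom $D_j:=D(\bar z_j;\bar o_0,(g_j(\bar z_i))_i)$ for each index $j$. In both, $i$ runs through all $2m$ indices in a fixed order. In addition, all trivial $D$-atoms whose entries are $0$, $1$, or variables other than $x_1,x_2,x_3$.
- **(B4)** $C(\ell_s,\bar t_i)$ and $C(\ell_s,\bar w_i)$, where $s$ is the sign of $i$. In addition, $C(\ell_+,\bar e)$ and $C(\ell_-,\bar e)$ for all $\bar e\neq\bar a$.
- **(B5)** $K(x_1,x_2,x_3,\bar y)$, the atoms $C(x_n,\bar y)$ for $n=1,2,3$, and $K(\ell_+,\ell_+,\ell_+,\bar o_0)$.

Every $R$-atom of $B$ has pattern $\emptyset$, $X_k$ or $Y_k$ for some $k$.

Let $\Gamma$ be the set of ground atoms of $B$; note that $A\notin\Gamma$. Let $P$ be the set of atoms of $B$ that contain neither $\ell_+$ nor $\ell_-$ and no variable of any $\bar t_i$ or $\bar w_i$.

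**Lemma 5.2.** *For every sign $s$ and every index $j$:*

1. $h_s(B)\subseteq P\cup\Gamma\cup\{C(\ell_s,\bar a)\}$;
2. $g_j(B)\subseteq f_j(B)$.

*Proof. Ad 1:* An atom of (B1) goes to $R(\bar z_i)$, to $R(\bar o_{k-1})$, or to $R(\bar z_i[U_k/\bar o_k])$. An atom of (B2) goes to an inert atom of form (a), or of the first form in (b) or (c). All these atoms lie in $P$.

The atom $D_*$ is fixed. If $j$ has level $k$, then $\bar w_{(k,s)}$ occurs after the semicolon in $D_j$, so $h_s(D_j)$ is trivial. Trivial atoms stay trivial. Hence the image of (B3) lies in $P$.

The atoms of (B4) go to $\Gamma$ or to $C(\ell_s,\bar a)$. Those of (B5) are fixed and lie in $P\cup\Gamma$.

*Ad 2:* Let $j$ have level $k$. No atom of $g_j(B)$ contains a variable of $\bar z_j$. So if such an atom belongs to $B$, it also belongs to $f_j(B)$.

The atoms of (B4) go to (B4), because $g_j$ preserves signs. The atoms of (B5) go to $\Gamma$. In (B3), we have $g_j(D_*)=f_j(D_j)$. For any index $i$, the atom $g_j(D_i)$ has $g_j(\bar z_i)$ before the semicolon and the equal tuple $g_j(\bar t_i)$ after it, so it is trivial. Trivial atoms stay trivial.

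It remains to treat the $R$-atoms. The image of $R(\bar z_i)$ or $R(\bar t_i)$ is $R(\bar t_j)$, or an atom of form (a), or an atom $R(\bar w)$ with $\bar w=\bar w_{(k,s)}$ for some sign $s$. In the last case,
$$R(\bar w)=f_j\bigl(R(\bar z_j[U_k/\bar w])\bigr)\in f_j(B).$$

Atoms of forms (a) and (d) go to form (a).

An atom of form (c) and level $l$ goes to an inert atom $R(\bar e'[X_l/g_j(\bar z_i)^{(l)}])$ with $\bar e'\in\{0,1\}^r$. This has form (c) if $g_j(\bar z_i)=\bar t_j$, and form (a) if $g_j(\bar z_i)$ is ground. Otherwise $l=k+1$ and $g_j(\bar z_i)=\bar w_{(k,s)}$. Then the atom has form (d) if $V_l=\emptyset$. If $V_l\ne\emptyset$, it has form (a), since $\bar w_{(k,s)}$ has constants on $V_l$.

Finally, consider an atom of level $l$ that has the third form in (B1) or form (b). Its image is the inert atom $R(g_j(\bar z_i)[U_l/\bar o_l])$. If $l\neq k+1$, this has form (a) or (b). If $l=k+1$, then $g_j(\bar z_i)$ is a tuple $\bar w=\bar w_{(k,s)}$. Since $U_k$ and $U_{k+1}$ are disjoint, the image is
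$$\theta:=R(\bar o_{k+1}[U_k/\bar w]).$$
If $V_{k+1}=\emptyset$, then $U_k=X_{k+1}$, and $\theta$ has form (d). Otherwise let
$$\theta':=R\bigl(\bar o_{k+1}[X_k/\bar z_j^{(k)}][U_k/\bar w]\bigr).$$
In both cases of (C3), $\bar a^{(k)}$ agrees with $\bar o_{k+1}$ on $X_k$, so $f_j(\theta')=\theta$.

Moreover, $\theta'$ is inert. In case (i), it contains a $0$ while $\bar a$ does not. In case (ii), it has the same variable throughout $X_k$, where $\bar a$ takes both values. Thus $\theta'$ belongs to $B$, with form (c), and $\theta\in f_j(B)$. ∎

The mapping $M$ consists of the two LAV tgds
$$\mathit{Var}(\ell_+,\ell_-,0,1)\to\exists\bar v\,\bigwedge B,\qquad \mathit{Clause}(c_1,c_2,c_3,0,1)\to K(c_1,c_2,c_3,\bar a).$$
Here $\bar v$ lists the variables of $B$, and $\ell_+,\ell_-,c_1,c_2,c_3,0,1$ are now read as universally quantified variables. With $q(\bar x)=\neg R(\bar x)$, the pair $(M,q)$ is a $\Pi$-pair.

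### 5.3. Proof of Theorem 3.4(2)

Membership in co-NP was noted in Section 2.4. For hardness, let $\Phi$ be a nonempty 3-CNF formula, and regard its literals as constants other than $0$ and $1$. The source instance $S$ contains $\mathit{Var}(p,\neg p,0,1)$ for each variable $p$, and $\mathit{Clause}(\ell,\ell',\ell'',0,1)$ for each clause $\ell\vee\ell'\vee\ell''$.

Let $B_p$ and $\Gamma_p$ arise from $B$ and $\Gamma$ by putting $\ell_+=p$ and $\ell_-=\neg p$. An instance $J$ is a solution if and only if $B_p\to J$ for all $p$, and $J$ contains the *clause atom* $K(\ell,\ell',\ell'',\bar a)$ of every clause.

Both $0$ and $1$ occur in every solution. Hence $\bar a\notin\mathrm{cert}(q,M,S)$ if and only if $A$ lies in a ground minimal solution. Equivalently, there is a ground solution $J$ such that $J-A$ is not a solution. We show that this holds if and only if $\Phi$ is satisfiable.

*"If" direction:* Fix a satisfying assignment. Let $J$ consist of $A$, all sets $\Gamma_p$, all clause atoms, and the atoms $C(\ell,\bar a)$ for the false literals $\ell$.

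We obtain $P\to J$ by sending every $\bar z_i$ to $\bar a$, the tuple $\bar y$ to $\bar o_0$, and $x_1,x_2,x_3$ to one positive literal. For each $p$, Lemma 5.2(1), applied with the sign of the false literal of $p$, now gives $B_p\to J$. So $J$ is a solution.

Suppose that $P\to J-A$. All $D$-atoms of $J$ are trivial, so the image of $D_*$ shows that $\bar y$ or some $\bar z_i$ is sent to $\bar a$. The latter is impossible, because $R(\bar z_i)\in P$. In the former case, (B5) forces $(x_1,x_2,x_3)$ onto a clause with three false literals, which is also impossible. Thus $J-A$ is not a solution.

*"Only if" direction:* Let $\Phi$ be unsatisfiable, and let $J$ be any ground solution. The instance $J-A$ contains all clause atoms and all sets $\Gamma_p$. We must show that $B_p\to J-A$ for every $p$. Call $p$ *decided* if $J$ contains $C(p,\bar a)$ or $C(\neg p,\bar a)$.

First let $p$ be undecided, and take a homomorphism $v\colon B_p\to J$. By (B4), $v$ sends no $\bar t_i$ and no $\bar w_i$ to $\bar a$. By (B1) and (B2), any homomorphism that sends no $\bar z_i$ and no $\bar t_i$ to $\bar a$ avoids $A$. So we are done unless $v(\bar z_j)=\bar a$ for some $j$.

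In that case $v\circ f_j=v$. By Lemma 5.2(2), $v\circ g_j$ is a homomorphism from $B_p$ to $J$. It sends each $\bar z_i$ and each $\bar t_i$ to $v(\bar t_j)$, to some $v(\bar w_{i'})$, or to some $\bar o_l$. None of these tuples equals $\bar a$, so $B_p\to J-A$.

Next we show that $P\to J-A$. If some $p$ is undecided, this follows from $P\subseteq B_p$. Otherwise choose, for each variable, one of its literals $\ell$ with $C(\ell,\bar a)\in J$, and declare it false. Since $\Phi$ is unsatisfiable, some clause consists of chosen literals. Send $(x_1,x_2,x_3)$ to this clause, $\bar y$ to $\bar a$, and each $\bar z_i$ of level $l$ to $\bar o_{l-1}$. The $R$-atoms of $P$ become inert ground atoms, its $D$-atoms become trivial ground atoms, and its atoms from (B5) land in $J$. Thus $P\to J-A$.

For decided $p$, Lemma 5.2(1) now gives $B_p\to J-A$. Therefore $J-A$ is a solution. ∎

**Remark 5.3.** Every non-ground atom of $B$ contains a variable other than $x_1,x_2,x_3$, and any two such variables occur together in a trivial $D$-atom. So the only head block of $M$ has diameter at most two in the adjacency graph of its atoms. Packed heads have diameter at most one. Unless P = NP, no larger bound on the diameter guarantees tractability.

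## 6. Conclusion

For mappings defined by st-tgds, a universal query has a first-order rewriting over the core, with its nulls marked, whenever its negatively occurring relations have acyclic split graphs. This strengthens the main theorem of [6] in both the class of mappings and the complexity bound. Every cyclic family of patterns admits a co-NP-complete case, so the extension to all st-tgds conjectured in [6] fails unless P = NP.

The dichotomy classifies families of patterns, not individual mappings. A cycle in $G_R(M)$ does not imply that a particular query is hard for $M$, and a classification of all pairs $(M,q)$ remains open. The hard mappings use auxiliary relations of large arity, and it would be interesting to know whether a purely binary target schema suffices. We have not considered target constraints or combined complexity.
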